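# Lossless Convexification with Semi-continuous Inputs Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how hard it is to tell whether the convex relaxation of an optimal control problem with semi-continuous inputs is lossless. We consider linear time-invariant dynamics, a convex quadratic state cost, rational data, a fixed horizon and no state constraints. The initial states from which the relaxation is lossless always form an effective $G_\delta$ set. Conversely, every such set of parameters in a cube occurs along a rational family of initial states on which the relaxed optimal input is unique. Deciding losslessness is therefore $\Pi^0_2$-complete, already for one fixed system, and no computable test is both necessary and sufficient. The proof makes the convex problem integrate a nonlinear polynomial differential equation exactly, over its entire time axis, infinitely many times within the horizon.

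## 1. Introduction

We ask from which initial states the relaxation of a problem with semi-continuous inputs is lossless, and whether an algorithm can recognize them. The answer involves the following class of sets.

**Definition 1.** A set $\mathcal S\subseteq\mathbb R^d$ is $\Pi^0_2$, or *effectively $G_\delta$*, if $\mathcal S=\bigcap_{j\ge1}\mathcal G_j$ and an algorithm, given $j$, lists open balls with rational centers and radii whose union is $\mathcal G_j$.

The standard complete problem for the corresponding class of decision problems asks whether a program halts on every input. It is strictly harder than the halting problem [20].

Lossless convexification solves a non-convex problem by showing that the optimum of a convex relaxation obeys the original constraints. It originated in rocket landing [1] and was extended to more general input sets [2] and to state constraints [3]. Semi-continuous inputs, whose norms are zero or lie between two positive bounds, were treated in [4]. Malyuta and Açıkmeşe [5] then admitted overlapping pointing sets and a running state cost. Later work covers discrete time [6] and discrete-valued inputs [7]. These results give sufficient conditions, and one of the conditions in [5] could not be checked in advance for its minimum-fuel example. One may hope to replace such conditions by an exact test on the data.

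Known hardness results do not rule this out. Testing attainment of the optimum in polynomial optimization is NP-hard [8], but decidable. For linear systems, discrete-time reachability with non-convex input sets [9] and stability of model predictive control [10] are undecidable, but both concern an unbounded time axis. On a bounded horizon, undecidability is known for hybrid systems, whose discrete modes perform an accelerating computation [11, 12]. A relaxation mixes those modes, so these constructions do not determine what the relaxed problem returns.

Our main contribution is the exact complexity of losslessness for the linear-quadratic problems in the class of [5]. The computation is carried out by the *convex* problem, and a single norm lower bound reads the result. The key step forces a nonlinear flow by means of norm upper bounds alone. We borrow acceleration from [11], convexification by a vanishing quadratic from [13], the real encoding of Diophantine equations from [14], and the passage to polynomial flows on spheres from [15, 16].

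Section 2 fixes the problem class and Section 3 states the results. Section 4 recalls two classical theorems, which Section 5 uses in the proofs. Section 6 gives examples, Section 7 lists open questions and Section 8 concludes.

*Notation*: $\|\cdot\|$ is the Euclidean norm, also for tensors, and $h^+=\max\{h,0\}$. For $\omega\in\mathbb R^2$ we write $\omega^\perp=(-\omega_2,\omega_1)$. Affine maps and polynomials have rational coefficients unless stated otherwise. The parameter $\theta$ ranges over $\Theta=[0,1]^d$. A *rational map* has components that are quotients of polynomials, with no poles on $\Theta$. Inputs that agree almost everywhere (a.e.) are identified.

## 2. Problem Definition

This section describes the problems under study. An *instance* consists of integers $1\le K\le M$ and rational data $A$, $B$, $w$, $Q\succeq0$, $C_i$ and $0<\rho_1^i<\rho_2^i$, where each $C_i$ has full row rank.

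**Problem $\mathcal O$.** Minimize $J(x_0,u)=\int_0^1x^{\mathsf T}Qx\,dt$ subject to

$$
\begin{aligned}
&\dot x=Ax+B\textstyle\sum_{i=1}^Mu_i+w,\qquad x(0)=x_0, &&(\mathcal O.\mathrm a)\\
&\gamma_i\rho_1^i\le\|u_i\|\le\gamma_i\rho_2^i,\qquad\gamma_i\in\{0,1\}, &&(\mathcal O.\mathrm b)\\
&\textstyle\sum_{i=1}^M\gamma_i\le K,\qquad C_iu_i\le0. &&(\mathcal O.\mathrm c)
\end{aligned}
$$

**Problem $\mathcal R$.** Solve the same problem with $(\mathcal O.\mathrm b)$ replaced by

$$\|u_i\|\le\sigma_i,\qquad\gamma_i\rho_1^i\le\sigma_i\le\gamma_i\rho_2^i,\qquad0\le\gamma_i\le1.$$

These are special cases of the two problems of [5], where a clock state and a terminal constraint can be used to fix the horizon.

Let $\mathcal W$ be the compact set of values of $u=(u_1,\dots,u_M)$ allowed by Problem $\mathcal O$. Problem $\mathcal R$ allows exactly $\operatorname{conv}\mathcal W$. Indeed, its input set is convex and contains $\mathcal W$. Conversely, the vector $(\|u_i\|/\rho_2^i)_i$ is a convex combination of binary vectors with at most $K$ ones. This expresses $u$ as a convex combination of tuples with entries $0$ or $\rho_2^iu_i/\|u_i\|$.

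By weak-\* compactness, Problem $\mathcal R$ attains its minimum, denoted $V(x_0)$.

**Definition 2.** The *lossless region* $\mathcal L$ is the set of $x_0$ for which every optimal input of Problem $\mathcal R$ lies in $\mathcal W$ a.e.

## 3. Undecidability of Losslessness

This section states an upper bound on the complexity of $\mathcal L$ and a matching converse.

**Theorem 1a.** *The lossless region is a $\Pi^0_2$ set, uniformly in the instance.*

**Theorem 1b.** *Let $\mathcal S\subseteq\mathbb R^d$ be $\Pi^0_2$. There are an instance, with $K=M$ and $B$ of full row rank, and a rational map $\theta\mapsto x_0(\theta)$ such that for every $\theta\in\Theta$:*

1. *Problem $\mathcal R$ has exactly one optimal input $u^\theta$ from $x_0(\theta)$;*
2. *if $\theta\in\mathcal S$, then $u^\theta$ is feasible and optimal for Problem $\mathcal O$;*
3. *if $\theta\notin\mathcal S$, then $u^\theta$ violates $(\mathcal O.\mathrm b)$ on an interval, and Problem $\mathcal O$ has no minimizer.*

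The sets $\{\theta:x_0(\theta)\in\mathcal L\}$ obtained from instances and rational maps are thus exactly the $\Pi^0_2$ subsets of $\Theta$.

**Corollary 1.** *For one fixed instance, deciding whether a rational $x_0$ lies in $\mathcal L$ is $\Pi^0_2$-complete. Hardness holds on initial states with a unique relaxed optimal input $u^*$. On those states, no algorithm computes*

$$\operatorname{viol}(u^*)=\int_0^1\operatorname{dist}(u^*(t),\mathcal W)\,dt$$

*to an arbitrary prescribed accuracy.*

### 3.1 Discussion on Scope

By Corollary 1, neither the lossless nor the lossy rational initial states can be enumerated. Every sound system of finite, machine-checkable certificates therefore misses cases of both kinds. The optimal value remains computable, as the proof of Theorem 1a shows.

The quadratic cost matters. With a running cost linear in the state, Problem $\mathcal O$ always has a minimizer [17].

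There is no conflict with the sufficient conditions of [5]. Our instances have zero running cost along the optimum, so Condition 4 of that paper fails. Their matrix $Q$ is singular, their dimension is large, and we make no claim about generic data.

## 4. Relaxation and Diophantine Theorems

This section records the two external theorems on which the proofs rest.

**Theorem 2** (Filippov–Ważewski; see [18, Section 2.4]). *Every solution of $(\mathcal O.\mathrm a)$ with input in $\operatorname{conv}\mathcal W$ is a uniform limit on $[0,1]$ of solutions with input in $\mathcal W$ and the same initial state.*

In particular, the infimum of Problem $\mathcal O$ is $V(x_0)$.

**Theorem 3** (Davis–Putnam–Robinson–Matiyasevich; see [19]). *Every computably enumerable set of integer tuples is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.*

## 5. Undecidability Proof

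This section first proves Theorem 1a. For Theorem 1b, we introduce *signals*, which are functions that norm upper bounds force uniquely. We show that signals are closed under algebraic operations and under solving certain singular differential equations, and we connect them to Problem $\mathcal R$. We then build a flow that searches for evidence that $\theta\in\mathcal S$, and restart it infinitely often within the horizon.

*Proof of Theorem 1a.* Let $u^{(k)}$ be obtained by averaging $u$ over the dyadic cells of length $2^{-k}$. Let $\mathcal P_N$ be the set of step functions on the cells of length $2^{-N}$ with values in $\operatorname{conv}\mathcal W$. For relaxed inputs, integration by parts gives

$$|J(x_0,u)-J(x_0,u^{(N)})|\le\varepsilon_N:=C(1+\|x_0\|)2^{-N},$$

with $C$ computable from the instance. Tarski's decision procedure provides finite nets for the compact semialgebraic sets $\mathcal W$ and $\mathcal P_N$. Minima of computable functions over these sets are therefore computable. Since $V\le\min_{\mathcal P_N}J\le V+\varepsilon_N$, the function $V$ is computable.

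Let $\mathcal G_j$ consist of those $x_0$ for which, for some $N\ge j$, every $u\in\mathcal P_N$ satisfies

$$J(x_0,u)>V(x_0)+\varepsilon_N\quad\text{or}\quad\min_{j\le k\le N}\operatorname{viol}(u^{(k)})<1/j.\tag{1}$$

For fixed $N$, this says that a computable function of $x_0$, namely a minimum over $\mathcal P_N$, is positive. Hence the sets $\mathcal G_j$ are as in Definition 1.

Suppose that $x_0\in\bigcap_j\mathcal G_j$ and that $u$ is optimal. The first alternative in (1) fails for every $u^{(N)}$. So for each $j$ there is $k\ge j$ with $\operatorname{viol}(u^{(k)})<1/j$. Since $u^{(k)}\to u$ in $L^1$, we get $\operatorname{viol}(u)=0$.

If $x_0\notin\mathcal G_j$, choose $u_N\in\mathcal P_N$ violating (1) for each $N\ge j$. A weak-\* limit point $u$ is optimal and satisfies $\operatorname{viol}(u^{(k)})\ge1/j$ for all $k\ge j$. Thus $\operatorname{viol}(u)\ge1/j$ and $x_0\notin\mathcal L$. ∎

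### 5.1 Signals

A *ball system* has states $z$, auxiliary variables $a$, an initial state $z_0(\theta)$, and finitely many constraints

$$\|L_i(z,\dot z,a)\|\le1\quad\text{a.e. on }[0,1],\tag{2}$$

with $L_i$ affine and independent of $\theta$. In a solution, $z$ is absolutely continuous and $a$ is measurable. Affine equations are allowed, since a scalar equation $L=0$ is the pair of constraints $|L\pm1|\le1$.

**Definition 3.** A ball system is *rigid* if it has exactly one solution $c=(z,a)$ for each $\theta$, and:

- $c$ is continuous in $t$, and $z$ is Lipschitz in $t$ uniformly in $\theta$;
- $c(0)$ is a rational map of $\theta$;
- $q(c)\equiv0$ for a quadratic polynomial $q$ with positive definite quadratic part.

A *signal* is a function of $(t,\theta)$ that is an affine function of the solution of some rigid system.

Signals are uniformly bounded. Two rigid systems placed side by side form a rigid system, so finitely many signals can always be read from a common $c$. A harmonic oscillator shows that $\cos2t$ and $\sin2t$ are signals. We include it in every rigid system, so that $q$ has more than one zero and hence takes a negative value.

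We shall extend rigid systems by new variables while keeping all old constraints. An inequality $P(p,c)\le0$, where $p$ lists some of the new variables, is *admissible* if $P$ is a quadratic polynomial whose quadratic part in $p$ alone is positive definite. Convexity in $c$ is not required.

**Lemma 1.** *In an extension of a rigid system, an admissible inequality is equivalent to a constraint of the form (2).*

*Proof.* The old constraints force $q(c)=0$, so $P$ may be replaced by $P+\Lambda q$. For a large integer $\Lambda$, this polynomial takes a negative value, and its quadratic part is positive definite by a Schur complement argument. Completing the square gives $(y-y_0)^{\mathsf T}H(y-y_0)\le1$, where $y=(p,c)$ and both $y_0$ and $H\succ0$ are rational. Diagonalization over $\mathbb Q$ and the four-square theorem give $H=L^{\mathsf T}L$ with a rational rectangular matrix $L$. ∎

**Lemma 2.** *A product of signals is a signal. If $h$ is a signal and $h(0)\ge0$ for all $\theta$, then $h^+$ is a signal.*

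*Proof.* As in Lemma 1, the equation $q(c)=0$ can be written $\|b\|=1$, where $b\in\mathbb R^N$ is an injective affine function of $c$. For products it suffices to produce $bb^{\mathsf T}$. Adjoin an auxiliary matrix $Z$ with the admissible inequalities

$$\pm(Z_{ij}-b_ib_j)\le\frac{1-\|Z\|^2}{4N}.$$

The matrix $Z=bb^{\mathsf T}$ satisfies them. Any solution has $\|Z\|\le1=\|bb^{\mathsf T}\|$, and so

$$\|Z-bb^{\mathsf T}\|\le\tfrac14(1-\|Z\|^2)\le\tfrac12\|Z-bb^{\mathsf T}\|.$$

Thus $Z=bb^{\mathsf T}$. The extension is rigid, with quadratic polynomial $q(c)+\|Z\|^2-1$.

For the second claim, take a rational $R\ge2\sup|h|$. Adjoin a scalar $a$ with

$$a^2\le h^2,\qquad(a-h)(a-h-R)\le0,\qquad(a+h)(a+h-R)\le0.$$

The only solution is $a=|h|$, and $a(0)=h(0)$. The extension is rigid, with polynomial $a^2-h^2+\Lambda q(c)$ for large $\Lambda$. Finally, $h^+=(h+a)/2$. ∎

The next lemma is the central step. Its constraints allow a state to enter the interior of a ball, but only at a rate proportional to the depth already reached. A state that touches the sphere must therefore remain on it.

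**Lemma 3.** *Let $r\ge0$ be $C^1$ in $t$, and let $r$, $\dot r$ and $g$ be signals with $g(0)=0$. Let $\omega^0$ be a unit vector of signals. Let $f(t,\omega)$ be polynomial in $\omega$ with signal coefficients, and suppose $\omega^{\mathsf T}f=0$ whenever $\|\omega\|=1$.*

*Suppose that, for every $\theta$, each component of $\{t:r>0\}$ contains a zero of $g$, and a unit vector function $\omega$ on $\{r>0\}$ satisfies*

$$r\dot\omega=f(t,\omega),\qquad r^2\|\omega-\omega^0\|\le|g|.\tag{3}$$

*Then $r\omega$, $r^2\omega$ and $\frac d{dt}(r^2\omega)$, extended by zero, are vectors of signals.*

*Proof.* Adjoin a state $\xi$ with $\xi(0)=r(0)^2\omega^0(0)$ and

$$\|\xi\|^2\le r^4,\qquad\|\xi-r^2\omega^0\|^2\le g^2.\tag{4}$$

Each new vector $p$ will have a *target* $\phi_p\omega^{\otimes l}$, where $\phi_p$ is a signal, and a *defect* $\Delta_p=\phi_p^2-\|p\|^2$. The target of $\xi$ is $r^2\omega$. An auxiliary vector $a\in\mathbb R^N$ is created from an earlier new vector $p$ by one of two rules, each intended to impose $\alpha a=T$:

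- *Multiplication:* $\alpha=1$, $T=p\otimes\xi$ and $\phi_a=r^2\phi_p$. The tensor order increases by one.
- *Division:* if $\phi_p=r^k$ with $k\ge2$ and $\beta$ is a signal, then $\alpha=r$, $T=\beta p$ and $\phi_a=\beta r^{k-1}$. The tensor order is unchanged.

Signals are bounded, so in both cases there is a rational $\varepsilon>0$ with

$$4\varepsilon\sqrt N\,|\phi_a|\le\alpha.\tag{5}$$

Impose the constraints

$$\Delta_a\ge0,\qquad\pm(\alpha a_i-T_i)\le\varepsilon\Delta_a+\Delta_p+\Delta_\xi\quad(1\le i\le N).\tag{6}$$

All coefficients in (4) and (6) are signals by Lemma 2. The second inequality in (6) has quadratic part $\varepsilon\|a\|^2+\|p\|^2+\|\xi\|^2$ in the new variables, plus at most one term $\pm p_{i'}\xi_{i''}$. This is positive definite, also when $p=\xi$. Hence (4) and (6) are admissible.

Multiplication produces the targets $r^{2l}\omega^{\otimes l}$. Repeated division then produces $\beta r\omega^{\otimes l}$ for any signal $\beta$. Every term of

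$$2r\dot r\,\omega+rf(t,\omega)\tag{7}$$

is therefore a signal or a coordinate of a target. Impose the affine equation that sets $\dot\xi$ equal to (7), with each target replaced by its variable.

*Existence.* Give every variable its target value, and the value zero where $r=0$. All defects vanish and $\alpha a=T$, so (6) holds. Conditions (3) and $g(0)=0$ give (4) and the initial condition. The function $r^2\omega$ is $C^1$, with derivative (7) where $r>0$ and zero elsewhere. So the affine equation holds too.

*Uniqueness.* Take any solution. All new variables vanish where $r=0$, since their defects are nonnegative and every $\phi_p$ vanishes there. Let $I\subset\{r>0\}$ be a compact interval containing a zero of $g$. On $I$ put

$$\tilde\omega=\xi/r^2,\qquad\delta=1-\|\tilde\omega\|^2\in[0,1].$$

We claim that every new vector satisfies, a.e. on $I$,

$$p=\phi_p\tilde\omega^{\otimes l}+O(\delta),\qquad\Delta_p=O(\delta),\tag{8}$$

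with constants that may depend on $I$ and $\theta$. This holds for $\xi$. Suppose it holds for $p$, let $a$ be created from $p$, and write $\bar a=\phi_a\tilde\omega^{\otimes l}$ with $l$ the order of $a$. Then $T=\alpha\bar a+O(\delta)$. Both $a$ and $\bar a$ have norm at most $|\phi_a|$, so

$$0\le\Delta_a=\phi_a^2\big(1-(1-\delta)^l\big)+\|\bar a\|^2-\|a\|^2\le O(\delta)+2|\phi_a|\,\|a-\bar a\|.$$

Inserting this in (6) and using (5) gives

$$\alpha\|a-\bar a\|\le\tfrac12\alpha\|a-\bar a\|+O(\delta).$$

Since $\alpha$ is bounded away from zero on $I$, (8) follows for $a$.

The equation for $\dot\xi$ now reads $r\dot{\tilde\omega}=f(t,\tilde\omega)+O(\delta)$. The function $\omega^{\mathsf T}f(t,\omega)$ is uniformly Lipschitz on the unit ball and vanishes on the sphere. Hence $\tilde\omega^{\mathsf T}f(t,\tilde\omega)=O(\delta)$, and $|\dot\delta|\le C\delta$ a.e. on $I$.

By continuity, (4) holds at every time. At the zero of $g$ it gives $\tilde\omega=\omega^0=\omega$, so $\delta=0$ there. Grönwall's inequality, applied in both time directions, yields $\delta\equiv0$ on $I$. Thus $\tilde\omega$ and $\omega$ solve the same initial value problem, and (8) shows that every variable equals its target. Such intervals $I$ cover $\{r>0\}$.

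The extension is rigid with polynomial $q(c)-\sum_p\Delta_p$, where the signals $\phi_p^2$ are read as affine functions of $c$. Including a variable with target $r\omega$ completes the proof. ∎

The next lemma turns signals into optimal inputs.

**Lemma 4.** *Let $v$ be a vector of signals that is Lipschitz in $t$, uniformly in $\theta$. There are an instance, with $K=M$ and $B$ of full row rank, and a rational map $x_0(\theta)$ for which Problem $\mathcal R$ has a unique optimal input. For a.e. $t$, this input lies in $\mathcal W$ if and only if $\|\dot v(t)\|\ge1$.*

*Proof.* Take a rigid system for $v$ and adjoin states constrained to equal $v$. We may then regard $v$ as part of $z$. The solution is still unique, and $p=(\dot z,a)$ satisfies $\|p\|\le R$ for a rational $R>0$ independent of $\theta$. Number the constraints (2) by $i=2,\dots,M-1$, and define affine maps of $(z,p)$:

$$F_1=(4p/R,\,3),\qquad F_i=(4L_i,\,3),\qquad F_M=(4\dot v,\,3).$$

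Give the inputs $i<M$ the norm bounds $(3,5)$, and give input $M$ the bounds $(5,5+4R)$.

Let $\mathcal E_i$ be the coordinate space in which $F_i$ takes values. The input space is $\mathcal E_1\oplus\dots\oplus\mathcal E_M\oplus\mathbb R$, with last coordinate $\beta$. The $i$-th pointing cone requires the coordinates in the blocks other than $\mathcal E_i$ to be nonnegative and to have sum at most $\beta$. These inequalities are linearly independent. On this cone $\beta\ge0$, with equality exactly on $\mathcal E_i$.

Write $\sum_iu_i=(b_1,\dots,b_M,\beta)$. Define $p$ as $R/4$ times the vector $b_1$ without its last coordinate. The state is $x=(z,e)$, where $\dot z$ is the first part of $p$ and $\dot e$ lists

$$\beta,\qquad(b_1)_{\rm last}-3,\qquad b_i-F_i(z,p)\quad(2\le i\le M).$$

These dynamics have the form $(\mathcal O.\mathrm a)$, and their triangular structure gives $B$ full row rank. Take $x^{\mathsf T}Qx=\|e\|^2$ and $x_0(\theta)=(z_0(\theta),0)$.

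The cost vanishes exactly when $\dot e=0$ a.e. In that case $\beta=0$ forces $u_i\in\mathcal E_i$, so $u_i=F_i(z,p)$ for all $i$. Since $K=M$, the remaining relaxed constraints are $\|u_i\|\le\rho_2^i$. They are equivalent to (2) together with $\|p\|\le R$. So there is exactly one input of zero cost.

Every $u_i$ has norm at least $3$. The only constraint of Problem $\mathcal O$ that can fail is therefore $\|u_M\|\ge5$, which means $\|\dot v\|\ge1$. ∎

### 5.2 A Flow That Searches

The following lemma adapts Richardson's encoding [14] and the stereographic construction of [16]. We give the details because we need rational coefficients and a real parameter.

**Lemma 5.** *Let $\mathcal S$ be $\Pi^0_2$. There are a polynomial vector field $f$ tangent to a unit sphere, and a rational map $\omega^0$ from $\Theta$ to that sphere, whose trajectory $\bar\omega(\tau)$ through $\bar\omega(0)=\omega^0(\theta)$ has $\bar\omega_1>0$ and satisfies*

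$$\theta\in\mathcal S\ \Rightarrow\ \inf_{\tau\ge0}\bar\omega_1=\inf_{\tau\le0}\bar\omega_1=0,\qquad\theta\notin\mathcal S\ \Rightarrow\ \inf_{\tau\in\mathbb R}\bar\omega_1>0.$$

*Proof.* We may assume that the sets $\mathcal G_j$ decrease. Write their balls as $\|\ell\theta-a\|<\rho$, with an integer vector $a$ and positive integers $\ell,\rho$. By Theorem 3, the listed tuples $(j,a,\ell,\rho)$ are the projections of the integer zeros $\nu=(j,a,\ell,\rho,\dots)$ of an integer polynomial $D$. Set

$$P(\theta,\nu,\eta)=D(\nu)^2+\big(\eta^2(\rho^2-\|\ell\theta-a\|^2)-1\big)^2,\qquad\eta\in\mathbb R.$$

For integer $\nu$, the inequality $P<1$ implies $\nu_1\ge1$ and $\theta\in\mathcal G_{\nu_1}$. Conversely, if $\theta\in\mathcal G_j$, then $P$ has a zero with integer $\nu$ and $\nu_1=j$.

Now let $y=(\nu,\eta,\chi)$ be real, and put

$$\varpi=2\sin\chi,\qquad E=\cos^2\varpi+\textstyle\sum_i\sin^2(2\varpi\nu_i).$$

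Since $|\varpi|\le2$, we have $\big|2|\varpi|-\pi\big|\le\pi\sqrt E$. A nearest integer vector $\bar\nu$ therefore satisfies

$$|\nu_i-\bar\nu_i|\le|\sin\pi\nu_i|\le(1+\pi|\nu_i|)\sqrt E.$$

By the mean value theorem, a sufficiently high power $H$ of $2+\|\nu\|^2+\eta^2$ satisfies $|P(\theta,\nu,\eta)-P(\theta,\bar\nu,\eta)|\le H\sqrt E$ for $\theta\in\Theta$. Define

$$G(\theta,y)=P+H^2E+\frac1{1+\nu_1^2}>0.$$

If $G<1/4$, then $P(\theta,\bar\nu,\eta)<3/4$ and so $\theta\in\mathcal G_{\bar\nu_1}$. Moreover, $\bar\nu_1\to\infty$ as $G\to0$. If $\theta\in\mathcal G_j$, then taking $\varpi=\pi/2$ shows that $G$ attains $1/(1+j^2)$. Hence

$$\inf_yG(\theta,y)=0\iff\theta\in\mathcal S.\tag{9}$$

The curve $y_i(\tau)=\tau\sin(\tau^{2i-1})$ is even, and we claim that its image is dense. Fix a point $y^*$ and $\varepsilon>0$, take $T$ large, and start with $I_1=[T,2T]$. If the phase $\tau^{2i-1}$ varies by at least $2\pi$ on $I_i$, then $y_i$ attains $y_i^*$ there. Since $|y_i'|=O(T^{2i-1})$, it stays within $\varepsilon$ of $y_i^*$ on a subinterval $I_{i+1}$ whose length is a fixed multiple of $\varepsilon T^{1-2i}$. On $I_{i+1}$ the next phase varies by at least a fixed multiple of $\varepsilon T$, which exceeds $2\pi$. Induction proves the claim.

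Along this curve put $\bar G=G/(1+G)$. Let $Y(\tau)$ list $\bar G$, $\theta$, $\tau$, $1/(1+\nu_1^2)$, and the sine and cosine of every argument occurring in the formula for $G(\theta,y(\tau))$. The chain rule gives a polynomial system for $Y$. All these arguments vanish at $\tau=0$, so $Y(0)$ is a rational map of $\theta$.

Put $\lambda=1/(1+\|Y\|^2)$ and $b=(\bar G,\lambda,\lambda Y)$, so that $\|b\|^2\le3$. The derivative of $b$ is polynomial in $(\lambda,Y)$. Multiplying by a high power of $\lambda$ makes it polynomial in $b$. Since $0<\lambda\le1$, the corresponding time change is an increasing bijection of $\mathbb R$ fixing $0$.

Finally, set

$$\omega=\frac{(2b,\ 1-\|b\|^2)}{1+\|b\|^2}.$$

After multiplication by a high power of $1+\omega_{\rm last}=2/(1+\|b\|^2)$, the transported field is the restriction of a polynomial field $f$ tangent to the sphere. Along our trajectory $1/2\le1+\omega_{\rm last}\le2$. So this time change is also a bijection, and $\bar G/2\le\omega_1\le2\bar G$. The lemma follows from (9), density and evenness. ∎

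### 5.3 Repeating the Search

We now run the search once in each of infinitely many stages. A successful search leaves a small positive number $r$. It becomes the radius of a rotation of frequency $1/r$, whose speed is at least one however small $r$ is. A failed search leaves speed zero.

*Proof of Theorem 1b.* Take $f$ and $\omega^0(\theta)$ from Lemma 5. As a constant state on a sphere, $\omega^0(\theta)$ is a vector of signals. We use Lemma 2 throughout, taking positive parts only of signals that are nonnegative at $t=0$.

*Step 1: the stages.* Let $r_1=((\cos2t)^+)^2$, and let $s=\frac12\tan2t$ on $[0,\pi/4)$. On this interval $r_1\dot s=1$ and $r_1=1/(1+4s^2)$. Apply Lemma 3 to $(\cos s,\sin s)$, with field $\omega^\perp$, initial vector $(1,0)$ and $g=\sin2t$. The bound in (3) holds because $r_1^2s\le\sin2t$. Thus

$$r_1\sin s,\qquad\kappa=r_1^2\cos s,\qquad\dot\kappa$$

are signals, all zero for $t\ge\pi/4$.

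For $j\ge0$, *stage* $j$ is the time interval where $|s-2\pi j|<\pi$. Its *center* $t_j$ is the time where $s=2\pi j$, and its *core* is the part where $|s-2\pi j|<\pi/2$. The remaining intervals of the stage are its *flanks*. The stages cover $[0,\pi/4)$ up to a countable set.

We need the following form of Lemma 3. Suppose that $r\ge0$ and $\dot r$ are signals, and that $\{r>0\}$ consists of one interval in each stage, containing its center. On each such interval, solve the differential equation in (3) from the same time-independent unit vector of signals $\omega^0$ at $t_j$. Then Lemma 3 applies with $g=Cr_1\sin s$ for a large integer $C$.

To see this, note that $r^2(\omega-\omega^0)$, extended by zero, is Lipschitz in $t$ uniformly in $\theta$. It vanishes whenever $s\in\pi\mathbb Z$. Since $dt=ds/(1+4s^2)$, the nearest such time is within $O(r_1|\sin s|)$ of $t$. This gives the bound in (3). We call this use of the lemma a *restart*.

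*Step 2: the search.* The signal $r_2=(\kappa^+)^2$ is positive exactly on the cores, and $\dot r_2=2\kappa^+\dot\kappa$. Restart the flow of Lemma 5 with $r=r_2$. On core $j$ its solution is

$$\omega(t)=\bar\omega\Big(\int_{t_j}^t\frac{dt'}{r_2(t')}\Big).$$

The integral diverges as $t$ approaches a flank, because $r_2$ is Lipschitz and vanishes there. Define the signal

$$h=(r_1r_2-r_2\omega_1)^+.$$

It takes values in $[0,1]$ and vanishes off the cores.

If $\theta\in\mathcal S$, then $h$ is positive somewhere between each center and each flank of its stage. This follows from Lemma 5, since $r_1$ is bounded away from zero on any one stage. If $\theta\notin\mathcal S$, then $h$ vanishes on all late stages, since $r_1\to0$ as $t\to\pi/4$.

*Step 3: the record.* The signal $r_3=r_1^2+\kappa$ is positive exactly on the stages, and $\dot r_3$ is a signal. Restart with $r=r_3$, field $r_3h\,\omega^\perp$ and initial vector $(1,0)$. On stage $j$ the solution is $(\cos\mu,\sin\mu)$, where

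$$\mu(t)=\int_{t_j}^th\,dt',\qquad|\mu|\le1.$$

Hence $r_3^2\sin\mu$ and its derivative are signals. The same is then true of

$$r_4=r_2+(r_3^2\sin\mu)^2.$$

This function is positive on the cores and zero off the stages. On a flank $\mu$ is constant, so $r_4$ is either positive throughout the flank or zero throughout it. By Step 2, all flanks are of the first kind if $\theta\in\mathcal S$. All late flanks are of the second kind if $\theta\notin\mathcal S$.

*Step 4: the test.* The set $\{r_4>0\}$ consists of one interval in each stage, containing its center. Restart with $r=r_4$, field $\omega^\perp$ and initial vector $(1,0)$, and call the solution $\hat\omega$. The vector of signals

$$v=\big(r_4\hat\omega,\ (\cos2t)^+-\cos2t\big)$$

is Lipschitz uniformly in $\theta$. Indeed, $r_4\hat\omega$ is continuous, vanishes off $\{r_4>0\}$, and has the bounded derivative $\dot r_4\hat\omega+\hat\omega^\perp$ on that set. Almost everywhere,

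$$
\|\dot v\|=
\begin{cases}
(1+\dot r_4^2)^{1/2}\ge1&\text{where }r_4>0,\\
0&\text{on flanks where }r_4=0,\\
2\sin2t>1&\text{for }\pi/4<t\le1.
\end{cases}
$$

Apply Lemma 4 to $v$. The unique relaxed optimal input is feasible for Problem $\mathcal O$ if $\theta\in\mathcal S$, and is then optimal for it. If $\theta\notin\mathcal S$, it is infeasible on an interval. By Theorem 2, any minimizer of Problem $\mathcal O$ would also minimize Problem $\mathcal R$, so in this case none exists. ∎

*Proof of Corollary 1.* Number all programs by $i\ge0$. Let $\mathcal G_j$ be the union of the intervals $|\theta-2^{-i}|<2^{-i-j-2}$ over those programs $i$ that halt on the inputs $0,\dots,j$. Then $\mathcal S=\bigcap_j\mathcal G_j$ contains $2^{-i}$ exactly when program $i$ halts on every input.

For the instance given by Theorem 1b, the computable map $i\mapsto x_0(2^{-i})$ reduces this $\Pi^0_2$-complete problem to membership in $\mathcal L$. Theorem 1a gives the matching upper bound.

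If $\operatorname{viol}(u^*)$ were computable on these states, we could enumerate the indices $i$ for which it is positive. That would enumerate the programs that fail to halt on some input, which is impossible. ∎

## 6. Examples

This section illustrates the results in two cases.

First, let $\mathcal G_j$ be the real line without the $j$-th rational number. Theorem 1b gives a rational curve of initial states along which the relaxation is lossless exactly when $\theta$ is irrational. Problem $\mathcal O$ has a minimizer for almost every $\theta$, but for no rational $\theta$.

Second, consider the program that, on input $j$, searches for a pair of twin primes above $j$. For the fixed instance of Corollary 1, this program determines a rational initial state. The unique optimal input of Problem $\mathcal R$ from that state respects the norm lower bounds if and only if there are infinitely many twin primes.

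## 7. Future Work

The construction uses a singular $Q$ to impose linear equations exactly, and many inputs to impose many ball constraints. We do not know whether losslessness is decidable when $Q\succ0$, or when $M=1$. We have not estimated the smallest state dimension for which Corollary 1 holds. The complexity of verifying the particular sufficient conditions of [5] is also left open.

## 8. Conclusion

This paper showed that losslessness of the semi-continuous input relaxation is $\Pi^0_2$-complete for linear-quadratic problems on a fixed horizon, even when the relaxed optimal input is unique. Along rational families of initial states, the lossless regions are exactly the effective $G_\delta$ sets. Any exact computable criterion must therefore restrict the problem class.

## References

1. B. Açıkmeşe and S. R. Ploen. Convex programming approach to powered descent guidance for Mars landing. *J. Guidance, Control, and Dynamics* 30, 2007.
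2. B. Açıkmeşe and L. Blackmore. Lossless convexification of a class of optimal control problems with non-convex control constraints. *Automatica* 47, 2011.
3. M. W. Harris and B. Açıkmeşe. Lossless convexification of non-convex optimal control problems for state constrained linear systems. *Automatica* 50, 2014.
4. D. Malyuta, M. Szmuk and B. Açıkmeşe. Lossless convexification of non-convex optimal control problems with disjoint semi-continuous inputs. arXiv:1902.02726.
5. D. Malyuta and B. Açıkmeşe. Lossless convexification of optimal control problems with semi-continuous inputs. arXiv:1911.09013.
6. D. Luo, K. Echigo and B. Açıkmeşe. Revisiting lossless convexification: theoretical guarantees for discrete-time optimal control problems. arXiv:2410.09748.
7. F. Arenas-Uribe, H. A. Poonawala and J. B. Hoagg. Geometric conditions for lossless convexification in linear optimal control with discrete-valued inputs. arXiv:2511.07711.
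8. A. A. Ahmadi and J. Zhang. On the complexity of testing attainment of the optimal value in nonlinear optimization. arXiv:1803.07683.
9. N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell. On the decidability of reachability in linear time-invariant systems. *HSCC*, 2019.
10. J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930.
11. E. Asarin and O. Maler. Achilles and the tortoise climbing up the arithmetical hierarchy. *J. Comput. Syst. Sci.* 57, 1998.
12. T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin and J. Worrell. On reachability for hybrid automata over bounded time. arXiv:1104.5335.
13. P. L. Hammer and A. A. Rubin. Some remarks on quadratic programming with 0-1 variables. *Revue française d'informatique et de recherche opérationnelle* 4, 1970.
14. D. Richardson. Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic* 33, 1968.
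15. D. S. Graça, M. L. Campagnolo and J. Buescu. Computability with polynomial differential equations. *Adv. Appl. Math.* 40, 2008.
16. R. Cardona, E. Miranda and D. Peralta-Salas. Turing universality of the incompressible Euler equations and a conjecture of Moore. arXiv:2104.04356.
17. L. W. Neustadt. The existence of optimal controls in the absence of convexity conditions. *J. Math. Anal. Appl.* 7, 1963.
18. J.-P. Aubin and A. Cellina. *Differential Inclusions*. Springer, 1984.
19. Y. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
20. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
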